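\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\A}{\mathscr{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}

\title{The Gleason--Pierce--Ward Theorem for the Skew Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code is divisible if all of its distances share a factor greater than one. In the Hamming metric, the Gleason--Pierce--Ward Theorem lists the types of divisible linear codes of rate one half, and these types are the starting point for the invariant theory of self-dual codes. This paper solves the corresponding problem for the skew rank metric over every finite field. For $t\equiv0,1\pmod 4$ with $t\geq4$, we prove that a divisible code of $t\times t$ skew-symmetric matrices, linear or not, has at most $q^{t(t-1)/4}$ codewords, the square root of the size of the space. Equality holds only for the maximum codes of minimum distance $2$ with $t=4$ or $5$. It follows that the only divisible linear codes of rate one half are the Delsarte--Goethals codes of order $5$, and that no self-dual code is divisible. The method also gives an eventown theorem for the rank metric: if $n\leq m$ and $n$ is even, a set of $n\times m$ matrices with even rank distances has at most $q^{mn/2}$ elements. This is sharp when $m$ is even.
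\end{abstract}

\section{Introduction}

Many of the best known error correcting codes, such as the extended Golay codes, are both self-dual and divisible, meaning that every weight is a multiple of some $\Delta>1$. In the Hamming metric this combination is very restrictive. By the theorem of Gleason and Pierce \cite{Sloane}, as extended by Ward \cite{Ward}, a divisible linear code of rate $\frac12$ over $\F_q$ either has $(q,\Delta)\in\{(2,2),(2,4),(3,3),(4,2)\}$ or is equivalent to a sum of repetition codes of length $2$. Gleason's theorem on weight enumerators is organised around this list.

Codes of $t\times t$ skew-symmetric matrices go back to Delsarte and Goethals \cite{DG}. Friedlander, Bouganis and Gadouleau \cite{FBG} expressed their MacWilliams Identity as a functional transform, and named the study of self-dual codes in the manner of Gleason as one use for identities of that form. This suggests a question which we have not found in the literature. \emph{What are the types of divisible self-dual codes in the skew rank metric?}

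Divisibility has been studied for the rank metric by Polverino, Santonastaso, Sheekey and Zullo \cite{PSSZ}, and more recently in \cite{DDPZ}. Those papers ask when a divisible code which is linear over an extension field arises by field reduction. Gow \cite{Gow1,Gow2} bounded linear spaces of forms by their number of distinct ranks, under restrictions on that number or on the field and the largest rank. Santonastaso \cite{San} determined the largest size of an additive skew-symmetric code with a given minimum distance. For an arbitrary code with even skew rank distances, the best bound known to us is Delsarte's bound for codes with few distances \cite{Del73}, which gives $q^{3t^2/8+O(t)}$.

In this paper the largest size of a divisible code is shown to be $q^{t^2/4+O(t)}$. Linear codes of rate $\frac12$ exist only for $t\equiv 0,1\pmod4$, and for these orders $t\geq4$ we prove the bound $q^{t(t-1)/4}$ and determine when it is attained, without assuming linearity (Theorem \ref{thm:main}). The question is then answered in Theorem \ref{thm:GPW}. A divisible linear code of rate $\frac12$ is congruent to one of two explicit codes of order $5$, and it is never self-dual. The MacWilliams Identity alone cannot show this, since it admits a divisible self-dual solution in non-negative integers for every such order.

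The proof of the bound also applies to $n\times m$ matrices in the rank metric, with $n\leq m$ and $n$ even. There a code with even distances has at most $q^{mn/2}$ codewords, which is sharp for even $m$ (Theorem \ref{thm:even}). This is a matrix analogue of the eventown theorem of Berlekamp \cite{Ber} and Graver \cite{Gra}.

We use Delsarte's linear programming method, which Cherkashin and Prozorov \cite{CP} have recently applied to uniform eventowns of sets. As in the work of Cohn and Elkies \cite{CE} on sphere packings, we look for an auxiliary function among the eigenvectors of a Fourier transform. Here it is found as the stationary distribution of a Markov chain built from generalised Krawtchouk polynomials, which proves its positivity without a formula for it.

Section \ref{sec:prelim} collects the definitions and known identities. The auxiliary function is constructed in Section \ref{sec:fixed}. Section \ref{sec:bound} proves the bounds and settles the case of equality by a geometric argument, and Section \ref{sec:GPW} completes the classification. We do not determine the exact largest size of a divisible code for $t\geq6$. For $\Delta=2$ and $t\equiv2,3\pmod4$ we prove only the weaker bound $q^{t(t+1)/4}$.

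\section{Preliminaries}\label{sec:prelim}

\subsection{Codes of Skew-Symmetric Matrices}

Let $q$ be a prime power and $t\geq2$. We write $\A_{q,t}$ for the space of $t\times t$ matrices $A$ over $\F_q$ with $A^T=-A$ and zero diagonal, and identify it with $\bigwedge^2V$, where $V=\F_q^t$. Following \cite{FBG}, put
\[
n=\left\lfloor \frac t2\right\rfloor,\qquad m=\frac{t(t-1)}{2n}.
\]

\begin{defn}
The \textbf{\textit{support}} of $A\in\A_{q,t}$ is its column space, and its \textbf{\textit{skew rank}} $SR(A)$ is half the dimension of the support. The distance between $A$ and $B$ is $SR(A-B)$. A \textbf{\textit{code}} is any non-empty subset $\C\subseteq\A_{q,t}$, and it is \textbf{\textit{linear}} if it is an $\F_q$-subspace. The codes $\C$ and $G\C G^T$, for $G\in GL_t(\F_q)$, are \textbf{\textit{congruent}}.
\end{defn}

A code of minimum distance $d_{SR}$ has at most $q^{m(n-d_{SR}+1)}$ codewords \cite{DG}. It is a Maximum Skew Rank Distance (MSRD) code if equality holds.

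The dual $\C^\perp$ of a linear code is taken with respect to $\langle A,B\rangle=\sum_{i<j}a_{ij}b_{ij}$. For odd $q$ this gives the same dual as $\Tr(A^TB)=2\langle A,B\rangle$, and it remains non-degenerate for even $q$. The code is \textbf{\textit{self-dual}} if $\C=\C^\perp$.

\subsection{Divisible Codes}

\begin{defn}
A code is \textbf{\textit{$\Delta$-divisible}} if the distance between any two codewords is a multiple of $\Delta$. It is \textbf{\textit{divisible}} if this holds for some integer $\Delta>1$, and \textbf{\textit{even}} if it holds for $\Delta=2$.
\end{defn}

\begin{exmp}\label{ex:reduction}
Composing an alternating form on $\F_{q^2}^n$ with the trace to $\F_q$ doubles its rank. This gives an even linear code with $q^{n(n-1)}$ codewords in $\A_{q,2n}$, and hence also in $\A_{q,2n+1}$.
\end{exmp}

\begin{exmp}[\cite{DG,GQ}]\label{ex:DG}
For $s=1,2$, the Delsarte--Goethals code $\D_s\subseteq\A_{q,5}$ consists of the matrices, in a fixed basis of $\F_{q^5}$ over $\F_q$, of the forms
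\[
(x,y)\mapsto\Tr_{\F_{q^5}/\F_q}\left(\alpha\left(xy^{q^s}-x^{q^s}y\right)\right),\qquad\alpha\in\F_{q^5}.
\]
It has dimension $5$ and every non-zero codeword has skew rank $2$. So it is an even code of rate $\frac12$, with weight enumerator $X^2+(q^5-1)Y^2$.
\end{exmp}

\subsection{Generalised Krawtchouk Polynomials}

In this subsection, Section \ref{sec:fixed} and Section \ref{sec:even}, we treat two spaces together:
\begin{enumerate}
\item $\A_{q,t}$ with the skew rank as weight, where we put $b=q^2$;
\item $\F_q^{n\times m}$, for any $n\leq m$, with the rank as weight and $\langle A,B\rangle=\Tr(A^TB)$, where we put $b=q$.
\end{enumerate}
In both cases let $Q=q^m$, so that the space has $Q^n$ elements. We call $\F_2^{n\times n}$ the \textbf{\textit{binary square case}}. Write
\[
u=b^{-1},\qquad (u)_k=\prod_{r=1}^k(1-u^r),\qquad\sigma_k=\frac{k(k-1)}2,\qquad\gb xk=\prod_{r=0}^{k-1}\frac{b^x-b^r}{b^k-b^r},
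\]
and let $\gb xk_u$ denote the same coefficient with $u$ in place of $b$. We shall use, in both bases, the binomial theorem
\begin{equation}\label{eq:binomial}
\prod_{l=0}^{x-1}\left(X-b^lY\right)=\sum_{l=0}^x(-1)^lb^{\sigma_l}\gb xlY^lX^{x-l}.
\end{equation}

\begin{defn}
For $0\leq i,j\leq n$ the \textbf{\textit{generalised Krawtchouk polynomial}} is
\begin{equation}\label{eq:P}
P_j(i)=\sum_{h=0}^{\min(j,n-i)}(-1)^{j-h}b^{\sigma_{j-h}}\gb{n-h}{n-j}\gb{n-i}hQ^h.
\end{equation}
\end{defn}

Fix a non-trivial additive character $\chi$ of $\F_q$.

\begin{thm}[\cite{DG,Del78}]\label{thm:char}
If $A$ has weight $i$, then the sum of $\chi(\langle A,B\rangle)$ over all $B$ of weight $j$ equals $P_j(i)$.
\end{thm}

For a real vector $f=(f_0,\ldots,f_n)$ put $\widehat f_i=\sum_jf_jP_j(i)$. By Fourier inversion, applying this transform twice multiplies $f$ by $Q^n$.

For a code $\C$, let $|\C|c_i$ be the number of ordered pairs of codewords at distance $i$, and let $\widehat\C(B)=\sum_{A\in\C}\chi(-\langle A,B\rangle)$. Theorem \ref{thm:char} gives Delsarte's inequalities
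\begin{equation}\label{eq:Delsarte}
c_j':=\frac1{|\C|}\sum_{i=0}^nc_iP_j(i)=\frac1{|\C|^2}\sum_{B\text{ of weight }j}\left|\widehat\C(B)\right|^2\geq0,
\end{equation}
with $c_0=c_0'=1$. If $\C$ is linear then $(c_i)$ and $(c'_j)$ are the weight distributions of $\C$ and $\C^\perp$, which is the MacWilliams Identity.

\section{A Positive Eigenvector of the MacWilliams Transform}\label{sec:fixed}

The aim of this section is to find, for even $n$, a non-negative eigenvector of $f\mapsto\widehat f$ which vanishes at $2,4,\ldots,n$. This needs a comparison between the rates at which different Krawtchouk polynomials decay.

\subsection{Estimating the Generalised Krawtchouk Polynomials}

Put
\[
z=\frac{b^{n-1}}Q,\qquad\varepsilon=\frac z{(1-u)(1-u^2)}.
\]
For the skew rank metric we have $z\leq\frac12$ and $u\leq\frac14$. For the rank metric, outside the binary square case, either $z,u\leq\frac13$, or $z\leq\frac14$ and $u=\frac12$. In all of these cases
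\begin{equation}\label{eq:constants}
\varepsilon<\tfrac34,\qquad bz^{-2}\geq16.
\end{equation}
In the binary square case $\varepsilon=\frac43$ and $u\varepsilon=\frac23$.

The first lemma is a dominant term estimate of the kind used in \cite{BCIM,CG}.

\begin{lem}\label{lem:dominant}
Let $d=i+j-n$.
\begin{enumerate}
\item If $d<0$, then $(1-u\varepsilon)T_j(i)\leq P_j(i)\leq T_j(i)$, where $T_j(i)=Q^j\gb{n-i}j$.
\item If $d>0$ and we are not in the binary square case, then $(1-\varepsilon)T_j(i)\leq(-1)^dP_j(i)\leq T_j(i)$, where $T_j(i)=Q^{n-i}b^{\sigma_d}\gb id$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x=n-i$. The sum \eqref{eq:P} alternates, and its last term has absolute value $T_j(i)$. The ratio of term $h-1$ to term $h$ has absolute value
\[
\frac{b^{j-h}(b^{n-h+1}-1)(b^h-1)}{Q(b^{j-h+1}-1)(b^{x-h+1}-1)}<\frac{zu^{x-h}}{(1-u^{j-h+1})(1-u^{x-h+1})}.
\]
This is at most $u\varepsilon<1$ when $h\leq j<x$, and at most $\varepsilon$ when $h\leq x<j$. Both parts follow.
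\end{proof}

\begin{lem}\label{lem:separate}
Let $n$ and $i$ be even with $2\leq i\leq n$, and let $x=n-i$.
\begin{enumerate}
\item For odd $j$, we have $P_j(i)>0$ if $j<x$, and $P_j(i)<0$ if $j>x$.
\item If $i\leq n-2$, there is a number $\Lambda_i>1$ such that $\rho_j=P_j(i)/P_j(i+2)$ satisfies
\[
\rho_j<\Lambda_i\ \text{ for all odd }j\leq x-3,\qquad\rho_j>\Lambda_i\ \text{ for all odd }j\geq x+1.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Throughout, $j$ is odd, and so is $d=j-x$. Put $E=(b^x-1)(b^{x-1}-1)$. Lemma \ref{lem:dominant}(1) shows that $P_j(i)>0$ for $j<x$, and that
\begin{equation}\label{eq:upper}
\rho_j\leq\frac{E}{(1-u\varepsilon)(b^{x-j}-1)(b^{x-j-1}-1)}\leq\frac E{(1-u\varepsilon)(b^3-1)(b^2-1)}\qquad(j\leq x-3).
\end{equation}

Suppose first that we are not in the binary square case. Lemma \ref{lem:dominant}(2) completes part (1). Let $\kappa=(1-u^2)(1-u^3)>\frac12$. For $j\geq x+1$ the same lemma gives
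\[
\rho_j\geq(1-\varepsilon)\frac{Q^2(b^{d+1}-1)(b^{d+2}-1)}{b^{2d+1}(b^{i+1}-1)(b^{i+2}-1)}>(1-\varepsilon)\kappa z^{-2}b^{2x-3}>2b^{2x-4},
\]
using \eqref{eq:constants}. For $j\leq x-3$, on the other hand, \eqref{eq:upper} gives
\[
\rho_j<\frac{b^{2x-6}}{(1-u\varepsilon)\kappa}<4b^{2x-6}\leq b^{2x-4}.
\]
As $x\geq2$, we may take $\Lambda_i=2b^{2x-4}$.

Now let $b=2$ and $Q=2^n$. This case is needed only for the rank metric. Let $j>x$ and $e=n-j=i-d$. Substitute $h=x-l$ in \eqref{eq:P}, and expand
\[
\gb{e+d+l}e=\frac{b^{e(d+l)}}{(u)_e}\prod_{r=1}^e\left(1-u^{d+l+r}\right)
\]
by \eqref{eq:binomial} in base $u$. Summing over $l$ by \eqref{eq:binomial} in base $b$, we obtain
\[
P_j(i)=-\frac{b^{\sigma_d+de}}{(u)_e}\sum_{k=0}^e(-1)^ku^{\sigma_k+k(d+1)}\gb ek_u\prod_{l=i}^{n-1}\left(Q-b^{l-k}\right).
\]
The ratio of term $k+1$ to term $k$ has absolute value
\[
r_k=\frac{u^{k+d+1}(1-u^{e-k})(1-u^{x+k+1})}{(1-u^{k+1})^2}<2^{1-d}\leq1.
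\]
So $P_j(i)=-\eta U_j(i)$, where
\[
U_j(i)=\frac{b^{\sigma_d+de}}{(u)_e}\prod_{l=i}^{n-1}(Q-b^l),\qquad0<1-r_0\leq\eta\leq1.
\]
This proves part (1). Since $U_j(i)/U_j(i+2)=E$, it also gives $\rho_j\geq\eta E$. The right hand side of \eqref{eq:upper} is now $E/7$, so it remains to show that $\rho_j>\max(1,E/7)$ for $j\geq x+1$.

If $d\geq3$ then $\eta>\frac34$, and $E\geq3$, which suffices.

If $d=1$ and $x\geq4$ then $E/7>1$, and we need $\eta>\frac17$. Here $e$ is odd. For $e=1$ we have $\eta=1-r_0>\frac12$. For $e\geq3$ we have $r_1\geq\frac29\cdot\frac34\cdot\frac{63}{64}=\frac{21}{128}$ and $r_2<\frac4{49}$, so
\[
\eta\geq1-r_0+r_0r_1(1-r_2)\geq r_1(1-r_2)>\tfrac{135}{896}>\tfrac17.
\]

If $d=1$ and $x=2$ then $E/7<1$ and $j=3$. From \eqref{eq:P} we find $P_3(n-2)-P_3(n)=-2Q(2^{n-2}-1)<0$. As $P_3(n)<0$, this gives $\rho_3>1$.
\end{proof}

\subsection{Constructing the Eigenvector}

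\begin{prop}\label{prop:eigen}
Let $n$ be even and $J=\{0\}\cup\{1,3,\ldots,n-1\}$. There is a vector $f$ with $f_j>0$ for $j\in J$ and $f_j=0$ for $j\notin J$, such that $\widehat f=Q^{n/2}f$.
\end{prop}

\begin{proof}
Put $\lambda_2=1$ and $\lambda_{i+2}=\Lambda_i\lambda_i$ for $i=2,4,\ldots,n-2$. For $j\in J$ define
\[
M_j(i)=\lambda_iP_j(i)\quad(i=2,4,\ldots,n),\qquad M_j(0)=M_j(n+2)=0.
\]
Let $i_0=n$, and $i_k=n-k-1$ for odd $k\in J$. As $k$ runs over $J$, the index $i_k$ runs over $0,2,\ldots,n$. Hence every row of the square matrix
\[
R_{jk}=M_j(i_k+2)-M_j(i_k)\qquad(j,k\in J)
\]
has sum zero.

We claim that $R_{jk}>0$ whenever $j\neq k$. For $j=0$ this holds because $P_0=1$ and $0<\lambda_2<\cdots<\lambda_n$. Let $j$ be odd. By Lemma \ref{lem:separate}(1) we have $R_{j0}=-M_j(n)>0$, and $R_{j,n-1}=M_j(2)>0$ if $j\neq n-1$. For any other $k$, write $i=i_k$, so that $2\leq i\leq n-2$ and $n-i=k+1$. Then
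\[
R_{jk}=\lambda_i\,P_j(i+2)\,(\Lambda_i-\rho_j).
\]
By Lemma \ref{lem:separate}, the last two factors are both positive if $j\leq k-2$ and both negative if $j\geq k+2$. This proves the claim.

For small $\delta>0$ the matrix $I+\delta R$ is therefore stochastic, with positive entries. By the Perron--Frobenius theorem, the solutions of $fR=0$ form a line spanned by a positive vector $f=(f_j)_{j\in J}$. Extend $f$ by zero outside $J$.

The equation $fR=0$ says that $\sum_jf_jM_j(i)$ takes the same value at $i=0,2,\ldots,n+2$. Its value at $i=0$ is zero, so the equation is equivalent to $\widehat f_2=\widehat f_4=\cdots=\widehat f_n=0$. Thus $f$ spans the space of all vectors $g$ such that both $g$ and $\widehat g$ are supported on $J$. The transform has square $Q^nI$, so it preserves this space, and $\widehat f=\pm Q^{n/2}f$. The sign is positive since $\widehat f_0=\sum_jf_jP_j(0)>0$.
\end{proof}

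\begin{exmp}
For $\A_{2,8}$ we have $n=4$, $b=4$ and $Q=128$, and $f=(9180,44,0,1,0)$ satisfies $\widehat f=2^{14}f$.
\end{exmp}

\section{The Square Root Bound for Divisible Codes}\label{sec:bound}

\subsection{Even Codes}\label{sec:even}

\begin{thm}\label{thm:even}
Let $n$ be even. Let $\C$ be a code with even distances, either in $\A_{q,t}$ with the skew rank metric, or in $\F_q^{n\times m}$, $n\leq m$, with the rank metric. Then
\[
|\C|\leq q^{mn/2},
\]
with equality if and only if $c_j'=0$ for all odd $j$. In the rank metric the bound is attained whenever $m$ is even.
\end{thm}

\begin{proof}
Take $f$ from Proposition \ref{prop:eigen}. Since $c_if_i=0$ for all $i>0$, we have
\[
Q^{n/2}f_0=\sum_{i=0}^nc_i\widehat f_i=|\C|\sum_{j=0}^nf_jc_j'=|\C|\Big(f_0+\sum_{j\text{ odd}}f_jc_j'\Big).
\]
The bound and the condition for equality follow from \eqref{eq:Delsarte}. For even $m$, the $q^{mn/2}$ maps $\F_{q^2}^{m/2}\to\F_{q^2}^{n/2}$ which are linear over $\F_{q^2}$ form a subspace in which every $\F_q$-rank is even.
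\end{proof}

\begin{note}
The extremal rank metric code above has weight enumerator
\begin{equation}\label{eq:formal}
\sum_{i=0}^{n/2}\gb{n/2}i_{b^2}\prod_{l=0}^{i-1}\left(Q-b^{2l}\right)Y^{2i}X^{n-2i}.
\end{equation}
So does its dual, which is equivalent to the space of conjugate-linear maps. For fixed $n$, the resulting equations $\sum_ic_iP_j(i)=Q^{n/2}c_j$ are polynomial in $b$ and $Q$. They hold for infinitely many $b$, each with infinitely many $Q$, and hence identically. So \eqref{eq:formal} is also a self-dual solution of the skew rank MacWilliams Identity whenever $n$ is even. Proposition \ref{prop:noequality} below shows that for $t\geq8$ it does not belong to any code.
\end{note}

\subsection{Larger Divisors}

From here on we work only in the skew rank metric, so $b=q^2$.

\begin{prop}\label{prop:large}
For any $t\geq2$ and $\Delta\geq3$, a $\Delta$-divisible code $\C\subseteq\A_{q,t}$ has $|\C|<q^{t(t-1)/4}$.
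\end{prop}

\begin{proof}
Put $K_i=q^{i(2n-i-1/2)}$. Since $1<K_n\leq q^{t(t-1)/4}$, it is enough to prove $|\C|<K_n$ when $|\C|>1$. By adding a zero row and column if necessary, we may assume that $t=2n+1$. Then $Q=q^{2n+1}$ and $\varepsilon\leq\frac8{45}$. Also $(u)_k\geq1-\frac u{1-u}\geq\frac23$ for all $k$.

Let $y_i=c_i/K_i$ and $y=\max_iy_i$. Take any $w>0$ with $c_w\neq0$, so $w\geq3$, and let $j=n-w+1$. For $i=w-1+d$ with $d\neq0$ put
\[
S_d=\frac{K_iT_j(i)}{K_{w-1}Q^j}.
\]
We have $K_i/K_{w-1}=q^{2jd-d^2-d/2}$ and $\gb xk\leq b^{k(x-k)}/(u)_k$. Hence, for $d,e\geq1$,
\[
S_{-e}\leq\frac{q^{-e^2+e/2}}{(u)_e},\qquad S_d\leq\frac{q^{-5d/2}}{(u)_d},\qquad S_1=q^{-5/2}\,\frac{1-u^w}{1-u}\geq q^{-5/2}\,\frac{1-u^3}{1-u}.
\]
The multiples of $\Delta$ above $w$ have $d\geq4$. Those below $w$ have $d=-e$, where $e\geq2$ for the nearest and $e\geq5$ for the others. The bound on $S_{-e}$ decreases with $e$. As $P_j(w)$ is negative, the inequality $c_j'\geq0$ and Lemma \ref{lem:dominant} give
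\[
(1-\varepsilon)S_1y_w\leq y\left(\frac{q^{-3}}{(u)_2}+\frac32\sum_{e\geq5}q^{-e^2+e/2}+\frac32\sum_{d\geq4}q^{-5d/2}\right).
\]
Therefore
\[
\frac{y_w}y\leq\frac{45}{37}\left(\frac{q^{-1/2}}{(1-u^2)(1-u^3)}+\frac32\sum_{e\geq5}q^{-e^2+e/2+5/2}+\frac32\sum_{d\geq3}q^{-5d/2}\right).
\]
The right hand side is largest for $q=2$, where it is less than $\frac{45}{37}(0.767+0.011)<0.95$. So the maximum $y$ is attained at $i=0$. Thus $y=1$, and $c_w<0.95K_w$ for all $w>0$.

Finally, $K_{n-k}=q^{-k^2+k/2}K_n\leq K_n$, and every $i$ with $c_i\neq0$, other than the largest, is at most $n-3$. Hence
\[
|\C|=\sum_ic_i\leq K_n\Big(0.95+\sum_{k\geq3}2^{-k^2+k/2}\Big)<K_n.\qedhere
\]
\end{proof}

\subsection{The Case of Equality}

For $X\in\A_{q,t}$, let $N_k(X)$ be the number of codewords at distance $k$ from $X$. We first show that $N_1(X)$ and $N_2(X)$ cannot both be large, and then that equality in Theorem \ref{thm:even} would force them to be.

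\begin{lem}\label{lem:local}
If $\C\subseteq\A_{q,t}$ is even and $N_1(X)\geq q+2$, then $N_2(X)\leq(q+1)^3(q^3-1)$.
\end{lem}

\begin{proof}
Translate so that $X=0$, and let $L_1,L_2,\ldots$ be the supports of the codewords of skew rank $1$. These $2$-dimensional spaces intersect pairwise in $0$, since no two codewords are at distance $1$.

Let $A\in\C$ have skew rank $2$ and support $S$. Then $S\cap L_i\neq0$ for every $i$, since otherwise two codewords would be at distance $3$. Choose $1$-dimensional spaces $p_1\subseteq S\cap L_1$ and $p_2\subseteq S\cap L_2$. The space $p_1+p_2$ meets at most $q+1$ of the $L_i$ non-trivially. Let $L$ be the first one that it does not meet, and choose a $1$-dimensional $p_3\subseteq S\cap L$. Then $S$ contains the $3$-dimensional space $W=p_1+p_2+p_3$. As $A$ varies, at most $(q+1)^3$ spaces $W$ arise in this way.

Given $W\subset S$, we can write $A=v\wedge w+B$ with $v\in W$, $w\notin W$ and $B\in\bigwedge^2W$. As $SR(A)=2$, the vector $v$ is non-zero, and so is the image of $B$ in the $1$-dimensional space $\bigwedge^2(W/\langle v\rangle)$. There are $(q^2+q+1)(q-1)=q^3-1$ possibilities for $\langle v\rangle$ together with this image. Two codewords sharing these data differ by an element of $v\wedge V$. Such an element has skew rank at most $1$, so the codewords are equal.
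\end{proof}

\begin{prop}\label{prop:noequality}
If $t\geq8$ and $n$ is even, then no even code in $\A_{q,t}$ has $c_j'=0$ for all odd $j$.
\end{prop}

\begin{proof}
Suppose that $\C$ is such a code. By \eqref{eq:Delsarte}, $\widehat\C(B)=0$ whenever $SR(B)$ is odd. Fourier inversion and Theorem \ref{thm:char} give
\[
Q^nN_1(X)=\sum_{B\in\A_{q,t}}P_1(SR(B))\,\widehat\C(B)\,\chi(\langle X,B\rangle).
\]
For even $j$, the integer $P_1(j)=Q\gb{n-j}1-\gb n1$ is a multiple of $b+1$. So the rational number $Q^nN_1(X)/(b+1)$ is an algebraic integer. As $Q$ and $b+1$ are coprime, $b+1$ divides $N_1(X)$ for every $X$. In particular
\begin{equation}\label{eq:N1}
N_1(X)(N_1(X)-1)\geq bN_1(X).
\end{equation}

We now use two intersection numbers of the alternating forms graph \cite[Section 9.5B]{BCN}. If $A$ and $A'$ are at distance $2$, then among the matrices at distance $1$ from $A$, exactly $(b+1)b$ are at distance $1$ from $A'$ and exactly $(b+1)\theta$ are at distance $2$ from $A'$, where
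\[
\theta=Q+b^n-b^2-b-1=q^t+q^{t-1}-q^4-q^2-1.
\]
Any two distinct codewords at distance at most $3$ are at distance $2$. Counting triples $(A,A',X)$ therefore gives
\[
\sum_XN_1(X)(N_1(X)-1)=|\C|c_2(b+1)b,\qquad\sum_XN_1(X)N_2(X)=|\C|c_2(b+1)\theta.
\]
With \eqref{eq:N1} this yields $\sum_XN_1(X)N_2(X)\geq\theta\sum_XN_1(X)$. Hence some $X$ has $N_1(X)>0$ and $N_2(X)\geq\theta>q^8$. But then $N_1(X)\geq q^2+1\geq q+2$, and Lemma \ref{lem:local} gives $N_2(X)<\frac{27}8q^6<q^8$, a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
Let $t\geq4$ with $t\equiv0$ or $1\pmod4$, and let $\C\subseteq\A_{q,t}$ be a divisible code, not necessarily linear. Then
\[
|\C|\leq q^{t(t-1)/4}.
\]
Equality holds if and only if $t\in\{4,5\}$ and $\C$ is an MSRD code of minimum distance $2$.
\end{thm}

\begin{proof}
Here $n$ is even and $mn/2=t(t-1)/4$. The bound follows from Theorem \ref{thm:even} and Proposition \ref{prop:large}. If equality holds, these results show that $\C$ is even with $c_j'=0$ for all odd $j$, so $t\in\{4,5\}$ by Proposition \ref{prop:noequality}. For these orders $n=2$, and the even codes with $q^m$ codewords are precisely the MSRD codes of minimum distance $2$.
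\end{proof}

Equality occurs for $t=5$ and every $q$ by Example \ref{ex:DG}. For $t=4$ the extremal codes are the Kerdock sets, which exist for instance when $q$ is even \cite{DG}.

\begin{cor}
For every $t\geq4$, the largest size of a divisible code in $\A_{q,t}$ lies between $q^{n(n-1)}$ and $q^{t(t+1)/4}$.
\end{cor}

\begin{proof}
The lower bound is Example \ref{ex:reduction}. If $t\equiv3\pmod4$, add a zero row and column and apply Theorem \ref{thm:main}. If $t\equiv2\pmod4$, the codewords with a given last row yield a divisible code of order $t-1$, so $|\C|\leq q^{t-1}q^{(t-1)(t-2)/4}<q^{t(t+1)/4}$.
\end{proof}

\section{The Gleason--Pierce--Ward Theorem for the Skew Rank Metric}\label{sec:GPW}

It remains to identify the linear codes which attain the bound, and to decide whether they can be self-dual. A bar denotes extension of scalars to $\overline{\F}_q$, and \emph{rational} means defined over $\F_q$.

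\subsection{Linear MSRD Codes of Order Five}

We need the following case of the structure theorem of Buchsbaum and Eisenbud.

\begin{thm}[\cite{BE}]\label{thm:BE}
Suppose that the five $4\times4$ Pfaffians of an alternating $5\times5$ matrix of linear forms define a subscheme $Z\subseteq\mathbb P^4$ of dimension at most $1$. Then $Z$ is an arithmetically Gorenstein curve with resolution
\[
0\to\mathcal O(-5)\to\mathcal O(-3)^5\to\mathcal O(-2)^5\to\mathcal O\to\mathcal O_Z\to0.
\]
In particular $Z$ is connected, has degree $5$ and no embedded points, lies in no hyperplane, and has $h^1(\mathcal O_Z)=1$.
\end{thm}

\begin{prop}\label{prop:five}
Let $\C\subseteq\A_{q,5}$ be a linear MSRD code of minimum distance $2$. Then $\overline V$ has a basis $(e_i)_{i\in\mathbb Z/5}$ such that the elements $e_i\wedge e_{i+1}$ span $\overline\C$, and $\C$ is congruent to $\D_1$ or $\D_2$.
\end{prop}

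\begin{proof}
Let $\Pf(A)\in V^*$ be the vector of signed $4\times4$ Pfaffians of $A$. For non-zero $A\in\C$ its kernel is the support of $A$. Every hyperplane $H$ of $V$ is the support of a codeword, because $\bigwedge^2H$ has codimension $4$ and $\dim\C=5$. By counting, non-proportional codewords have different supports.

Let $Z\subseteq\mathbb P(\overline\C)=\mathbb P^4$ be the scheme $\Pf=0$. Its points are the elements of skew rank $1$, and none of them is rational.

\emph{Step 1: $Z$ meets no rational plane $\Pi$.} The $q^2+q+1$ rational points of $\Pi$ have distinct images in $\mathbb P(V^*)$, which cannot all be collinear. So the conics defining $Z\cap\Pi$ span a space of dimension at least $3$. A rational plane curve of degree at most $2$ has a rational point, by the Chevalley--Warning theorem. Hence $Z\cap\Pi$ is finite, and so has no three collinear points. Four such points lie on only a pencil of conics. Thus, if $Z\cap\Pi$ is not empty, it consists of two or three conjugate points.

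The sum of the supports of these points is rational and contains the supports of two non-proportional codewords, so it is $\overline V$. There are therefore three points, and they span $\Pi$. Their supports $L,L',L''$ intersect pairwise in $0$, as $Z\cap\Pi$ contains no line. Up to scaling there is a unique non-trivial relation $w+w'+w''=0$ with $w\in L$, $w'\in L'$ and $w''\in L''$. These three vectors are non-zero, and they span $\overline W$ for a rational $2$-dimensional space $W$.

It follows that $\C$ meets the $7$-dimensional space $W\wedge V$ in dimension at least $3$, so $\C+W\wedge V\neq\A_{q,5}$. Hence $\C^\perp$ contains a non-zero element of $\bigwedge^2(W^\perp)$, which has skew rank $1$. This is impossible, since $c_1'=0$ by Theorem \ref{thm:even}.

\emph{Step 2: $Z$ consists of five conjugate lines.} By Step 1 we have $\dim Z\leq1$, so Theorem \ref{thm:BE} applies. Each reduced irreducible component $Z'$ has $h^1(\mathcal O_{Z'})\leq h^1(\mathcal O_Z)=1$, so its normalisation has genus at most $1$. If $Z'$ were defined over $\F_q$, it would have a rational point by the Hasse--Weil bound. So the Frobenius map fixes no component. As the degree is $5$, the scheme $Z$ is a reduced union of five lines, forming either one orbit or two orbits of sizes $2$ and $3$.

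In the second case, connectedness and conjugation show that each of the two lines meets each of the three. The two lines are disjoint, as a common point would be rational. They then span a hyperplane containing $Z$, which is excluded. So there is one orbit.

\emph{Step 3: the basis.} Since $Z$ is connected, one of its lines $\ell$ meets $\varphi(\ell)$ for some generator $\varphi$ of $\mathrm{Gal}(\F_{q^5}/\F_q)$. The five conjugate points $p_i=\varphi^i(\ell)\cap\varphi^{i+1}(\ell)$ are not rational, so they are distinct. The line $\varphi^i(\ell)$ joins $p_{i-1}$ to $p_i$. Hence the $p_i$ span $\mathbb P(\overline\C)$, and the supports of $p_{i-1}$ and $p_i$ meet in a $1$-dimensional space $\langle e_i\rangle$. We can take $e_0\in\F_{q^5}^5$ and $e_i=\varphi^i(e_0)$.

The spaces $\langle e_i\rangle$ are distinct, as otherwise they would all coincide and $\overline\C\subseteq e_0\wedge\overline V$. So $p_i=\langle e_i\wedge e_{i+1}\rangle$. The $e_i$ form a basis because the supports of the codewords span $V$. Taking rational elements,
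\[
\C=\Big\{\sum_i\varphi^i(\alpha)\,e_i\wedge e_{i+1}:\alpha\in\F_{q^5}\Big\}.
\]
These are the matrices of the forms $\Tr(\alpha(x\varphi(y)-\varphi(x)y))$ in the basis of $\F_{q^5}$ given by the coordinates of $e_0$. The generators $\varphi$ and $\varphi^{-1}$ give the same set of forms, so $\C$ is congruent to $\D_1$ or $\D_2$.
\end{proof}

\subsection{Divisible Codes of Rate One Half}

\begin{thm}[The Gleason--Pierce--Ward Theorem for the Skew Rank Metric]\label{thm:GPW}
Let $q$ be any prime power and $t\geq2$. Let $\C\subseteq\A_{q,t}$ be a linear code with $\dim\C=\dim\C^\perp$. Then $\C$ is divisible if and only if $t=5$ and $\C$ is congruent to $\D_1$ or $\D_2$. In that case $\C$ and $\C^\perp$ both have weight enumerator $X^2+(q^5-1)Y^2$, but $\C\neq\C^\perp$. In particular, no self-dual code in the skew rank metric is divisible.
\end{thm}

\begin{proof}
The dimension of $\C$ is $t(t-1)/4$, so $t\equiv0$ or $1\pmod4$. Suppose that $\C$ is divisible. By Theorem \ref{thm:main}, it is an MSRD code of minimum distance $2$ with $t=4$ or $5$. If $t=4$, the Pfaffian is a quadratic form on the $3$-dimensional space $\C$ with no non-trivial zero, contrary to the Chevalley--Warning theorem. So $t=5$, and Proposition \ref{prop:five} applies. The converse is Example \ref{ex:DG}, and the weight enumerator of $\C^\perp$ follows from $c_1'=0$.

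Now suppose that $\C=\C^\perp$. Take the basis $(e_i)$ of Proposition \ref{prop:five}, and let $(e_i^*)$ be its dual basis for the standard dot product on $\overline V$. Since
\[
\langle v\wedge w,v'\wedge w'\rangle=(v\cdot v')(w\cdot w')-(v\cdot w')(w\cdot v'),
\]
the space $\overline{\C^\perp}$ is spanned by the elements $e_i^*\wedge e_{i+2}^*$.

The Pfaffians of $\sum_i\alpha_ie_i\wedge e_{i+1}$ are $\pm\alpha_i\alpha_{i+2}$. So the points of skew rank $1$ in $\mathbb P(\overline\C)$ form a pentagon with vertices $\langle e_i\wedge e_{i+1}\rangle$. The spaces $\langle e_i\rangle$ are the intersections of the supports of adjacent vertices. The same description applies to $\overline{\C^\perp}$, with the $e^*_i$ in the order $0,2,4,1,3$.

As the two pentagons coincide, $\langle e_i\rangle=\langle e^*_{\tau(i)}\rangle$ for a permutation $\tau$ of $\mathbb Z/5$ of the form $\tau(i)=\pm2i+a$. Then $e_i\cdot e_j\neq0$ exactly when $j=\tau(i)$. The dot product is symmetric, so $\tau^2$ is the identity. But $\tau^2(i)=-i+a'$ for some $a'\in\mathbb Z/5$, a contradiction.
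\end{proof}

\end{document}
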